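# Nonparametric estimation of a distribution and its quantile density from many samples with unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $N$ independent samples of size $m$ from one distribution, each shifted by an arbitrary unknown constant. Over the class of all distributions, the minimax risk in Kolmogorov distance up to translation is shown to be of order $\{m\ln(eN)\}^{-1/2}+1/m$, for all $N$ and $m$. The same rate holds, up to affine maps, when the scales are also unknown. In the location model, with a quantile density in a known Hölder ball of order $s$ on a central interval and unrestricted tails, we also determine the minimax rates for the quantile density at a point and for an interquantile range. The latter can be estimated at rate $(Nm)^{-1/2}$ if and only if $N=O(m^s\{\ln(em)\}^{s+1})$.

*Keywords:* Quantile density estimation, Incidental parameters, Minimax rates, Spacings

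*2020 MSC:* 62G07, 62G20, 62G30

## 1. Introduction

**Motivation.** Measurements often come in many short series, such as batches or laboratories, that have different levels but fluctuate according to a common law. This leads to the model

$$X_{ij}=a_i+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le m,\tag{1.1}$$

where the $a_i$ are unknown constants and the $\varepsilon_{ij}$ are *iid* with unknown distribution function $F$. It is the model of Neyman and Scott [19] without the assumption of normality. One sample determines $F$, up to translation, with error $m^{-1/2}$. If the $a_i$ were known, the error would be $(Nm)^{-1/2}$. We ask how much of this gain remains when they are unknown.

**On the quantile density function.** Let $Q(u)=\inf\{x;\ F(x)\ge u\}$. The quantile density $g=Q'$ is a natural parameter of (1.1). It is invariant under translation and, if $Q$ is absolutely continuous, it determines $F$ up to translation.

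Chesneau, Dewan and Doosti [3] estimate the wavelet coefficients of $g$ by inserting the empirical distribution function into the identity

$$\int_0^1\phi(u)g(u)\,du=\int\phi(F(x))\,dx.\tag{1.2}$$

For $\phi$ vanishing at $0$ and $1$, the result is a combination of spacings, so the $a_i$ cancel. However, these estimators are biased [3, Remark 2.1], and averaging over the samples does not reduce the bias. We determine how much of this error can be removed by any method.

**Overview of previous works.** For one sample, estimators of $g$ are studied in [3, 5, 9, 11]. In particular, [3] obtains the usual rate $m^{-s/(2s+1)}$ for compactly supported laws with Hölder smoothness $s>1/2$.

In (1.1), samples of size three identify $F$ up to translation if its characteristic function does not vanish [13]. This can fail without such a condition [26]. Estimators for fixed $m$ are given in [7, 8, 14, 18], under assumptions such as symmetry or conditions on the characteristic function. Residual empirical processes with many parameters are studied in [15]. For growing $m$, bias corrections for smooth parametric models are developed in [4, 6], and quantile methods in [1, 12]. To our knowledge, the minimax risk for $F$ or $g$ as a function of both $N$ and $m$ has not been determined.

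The closest rates come from two other problems.

- A binomial mixing distribution can be estimated in Wasserstein distance at rates $1/m$ and $(m\ln N)^{-1/2}$ in suitable ranges of $(N,m)$ [22, 24].
- The mean of random quantile functions is studied in [2, 17, 20]. A connection with binomial mixtures appears in [20], and [17] obtains minimax rates in three sampling regimes by means of unbiased $L$-moments.

In both problems the shape of the law varies between samples. Their lower bounds therefore do not exclude the possibility that samples of one shape can be aligned and pooled. Moreover, averages of order statistics require moments, and Wasserstein bounds do not control the Kolmogorov distance for general laws.

**Contributions.** We prove matching upper and lower bounds for every $N$ and $m$.

1. With no assumption on $F$, the minimax Kolmogorov risk up to translation is of order $\{m\ln(eN)\}^{-1/2}+1/m$. In the worst case, $N$ samples with unknown locations are thus worth only about $\min(m,\ln(eN))$ samples with known locations. We also treat unequal sample sizes and unknown scales.
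2. If $g$ lies in a known Hölder ball of order $s$ on a central interval, with no condition on the tails, we find the minimax rate for $g(u)$ in (1.1). For $s\ge1/2$, the pooled rate $(Nm)^{-s/(2s+1)}$ is attainable if and only if $N=O(m^{s-1/2})$.
3. Over the same class, we find the minimax rate for $Q(v)-Q(u)$. This gives the exact range in which bias correction can restore the parametric rate.

Our weights combine deconvolution kernels [21] with unbiased estimation under Poisson sampling, as used in [10, 25]. One lower bound starts from the band-limited examples of non-uniqueness in [26] and quantifies them at frequencies where the two laws are distinguishable.

**Paper organization.** Section 2 defines the estimators, Section 3 states the results and Section 4 contains the proofs.

## 2. Estimators

**Model and loss.** Let $\mathcal A$ be either the group of translations or the group of increasing affine maps of $\mathbb R$. We observe $X_{ij}=\alpha_i(\varepsilon_{ij})$ with unknown $\alpha_i\in\mathcal A$; translations give (1.1). The loss is the pseudometric

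$$d(F_1,F_2)=\inf_{\alpha\in\mathcal A}\ \sup_x|F_1(\alpha(x))-F_2(x)|.$$

We write $h^*(\xi)=\int h(x)e^{-\mathrm i\xi x}dx$, and call the support of $h^*$ the spectrum of $h$.

**Corrected kernel.** Fix a real even Schwartz function $\kappa$ with spectrum in $[-1,1]$ and $\kappa^*=1$ near $0$. A dilated smooth Meyer scaling function is an example. Set $\kappa_K(x)=K\kappa(Kx)$ and

$$n=\lfloor m/3\rfloor,\qquad \lambda=n/4,\qquad 1\le K\le\lambda/4,\qquad L=K^2/\lambda.\tag{2.1}$$

For $u\in\mathbb R$ and integers $k\ge0$, define the real weights

$$\phi_u(k)=\frac1{2\pi}\int\kappa^*(\xi/K)\,e^{-\mathrm i\xi u}\Big(1+\frac{\mathrm i\xi}{\lambda}\Big)^k d\xi.\tag{2.2}$$

Evaluated at a Poisson variable of mean $\lambda y$, the function $\phi_u$ has expectation $\kappa_K(y-u)$.

**Subsamples.** Take three disjoint blocks of $n$ observations in each sample, indexed by $\nu=1,2,3$. Independently of the data, draw independent Poisson variables $M_i^\nu$ of mean $\lambda$. If $M_i^\nu\le n$, let $Y^\nu_{i,1}\le Y^\nu_{i,2}\le\cdots$ be the first $M_i^\nu$ observations of the block, arranged in increasing order, and put

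$$\hat\mu^\nu_{i,u}=\frac1\lambda\sum_{k=1}^{M_i^\nu}\phi_u(k-1)\,\delta_{Y^\nu_{i,k}}.$$

If $M_i^\nu>n$, put $\hat\mu^\nu_{i,u}=0$.

**Estimator of the distribution.** Let $\mathcal S$ be the following family of half-spaces of $\mathbb R^3$:

- for translations, the sets $\{y_2\le y_1+t\}$, $t\in\mathbb R$;
- for affine maps, the sets $\{y_2\le(1-t)y_1+ty_3\}$ and $\{y_2\ge(1-t)y_1+ty_3\}$, $t\in[0,1]$.

For $\mathbf u\in[0,1]^3$ and $S\in\mathcal S$, the statistic

$$\hat H(\mathbf u,S)=\frac1N\sum_{i=1}^N\big(\hat\mu^1_{i,u_1}\otimes\hat\mu^2_{i,u_2}\otimes\hat\mu^3_{i,u_3}\big)(S)$$

does not depend on the $\alpha_i$. We use it to test whether $(Q(u_1),Q(u_2),Q(u_3))\in S$.

Fix $b_0\ge1$ such that the integral of $|\kappa(x_1)\kappa(x_2)\kappa(x_3)|$ outside $[-b_0,b_0]^3$ is at most $1/4$. Take

$$L=\frac{\min(\lambda,\ln N)}{4000},\qquad K=\sqrt{\lambda L},\qquad J=\lfloor K/b_0\rfloor.\tag{2.3}$$

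For a nondecreasing vector $z\in\mathbb R^{J-1}$, let $F_z$ be the empirical distribution function of its coordinates. For $\mathbf j\in\{2,\dots,J-2\}^3$, let $B_{\mathbf j}(z)=\prod_{\nu}[z_{j_\nu-1},z_{j_\nu+1}]$. Call $z$ *compatible* if, for all $\mathbf j$ and all $S\in\mathcal S$,

$$B_{\mathbf j}(z)\subset S\ \Rightarrow\ \hat H(\mathbf j/J,S)\ge\tfrac12,\qquad B_{\mathbf j}(z)\cap S=\emptyset\ \Rightarrow\ \hat H(\mathbf j/J,S)<\tfrac12.$$

These conditions are semialgebraic in $z$ and the data, so a compatible vector can be selected measurably whenever one exists.

Let $\hat F_1$ be the empirical distribution function of the first sample, and let $L_0$ be a large absolute constant. We set $\hat F=F_z$ if $L\ge L_0$, a compatible vector exists, and the selected one satisfies $d(F_z,\hat F_1)\le2L/\sqrt m$. Otherwise we set $\hat F=\hat F_1$.

**Estimator of the quantile density.** Consider (1.1). Let $\hat a_i$ be the order statistic of rank $\lceil n/2\rceil$ in the second block, and let $R_i(x)=\#\{k;\ Y^1_{i,k}\le x\}$. With $B$ the constant in assumption **(H)** below, define

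$$\hat g(u)=\frac1N\sum_{i=1}^N\mathbf 1_{\{M_i^1\le n\}}\int_{\hat a_i-B}^{\hat a_i+B}\phi_u(R_i(x))\,dx,\qquad \hat D=\int_u^v\hat g(w)\,dw.\tag{2.4}$$

The second statistic estimates $D=Q(v)-Q(u)$. The values of $K$ are given in the proofs of Theorems 3.2 and 3.3.

**Remark 2.1.** *The estimator $\hat g$ retains the form* (1.2). *The weights* (2.2) *remove the bias caused by replacing $F$ with a count. The bounded range of integration removes the need for moments.*

## 3. Theoretical results

All infima below are over all estimators, possibly randomized.

### 3.1. A result without assumptions

Theorem 3.1 gives the minimax risk over all distributions, including those with atoms, singular components or arbitrarily heavy tails.

**Theorem 3.1.** *Let $\mathcal A$ be either of the two groups. Suppose that the samples have sizes $m_1\ge\dots\ge m_N\ge1$, and set*

$$\rho=\min_{1\le i\le N}\left\{\frac1{\sqrt{m_i\ln(ei)}}+\frac1{m_i}\right\}.$$

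*There are absolute constants $c,C>0$ such that*

$$c\rho\le\inf_{\tilde F}\ \sup_{F,\ \alpha_1,\dots,\alpha_N}\mathbb E\,d(\tilde F,F)\le C\rho,$$

*where $F$ ranges over all distribution functions. If $i$ attains the minimum, the upper bound is attained by $\hat F$ computed from $m_i$ observations of each of the first $i$ samples.*

The upper bound uses a martingale expansion that controls all the tests $\hat H$ at once, without a factor $\ln m$ (Lemma 4.2). A geometric argument then combines these tests into one alignment (Lemma 4.3). The lower bound hides the phase of a fast oscillation relative to a smooth envelope (Lemma 4.5).

### 3.2. Results under a smoothness assumption

In this subsection the model is (1.1), with equal sample sizes. Fix $s,B>0$ and $0<\eta<1/4$. Put $I=[\eta,1-\eta]$ and $\ell=\lceil s\rceil-1$. Let $\mathcal F(s,B)$ be the class of distributions satisfying the following assumption:

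**(H)** $Q$ is continuously differentiable on $I$, and $g=Q'$ satisfies, on $I$,

$$|g^{(j)}|\le B\quad(0\le j\le\ell),\qquad |g^{(\ell)}(x)-g^{(\ell)}(y)|\le B|x-y|^{s-\ell}.$$

Nothing is assumed outside $I$. Fix $u<v$ in $[2\eta,1-2\eta]$. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $s,B,\eta,u,v$.

**Theorem 3.2.** *Set $N_s=Nm^{-(s-1/2)_+}$. For all $N,m\ge1$,*

$$\inf_{\tilde g}\ \sup_{F\in\mathcal F(s,B),\ a\in\mathbb R^N}\big(\mathbb E|\tilde g-g(u)|^2\big)^{1/2}\asymp(Nm)^{-s/(2s+1)}+\{m\ln(e+N_s)\}^{-s/2}+m^{-s}.$$

The proof uses Lemma 4.4 for the upper bound and Lemmas 4.5 and 4.6 for the lower bound. For $s\ge1/2$ there are three regimes:

- if $N\le m^{s-1/2}$, the rate is that of a single sample of size $Nm$;
- if $1\le N_s\le e^m$, the rate is $\{m\ln(e+N_s)\}^{-s/2}$, so further samples help only logarithmically;
- if $N_s\ge e^m$, the rate remains $m^{-s}$.

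**Theorem 3.3.** *For all $N,m\ge1$, with $D=Q(v)-Q(u)$,*

$$\inf_{\tilde D}\ \sup_{F\in\mathcal F(s,B),\ a\in\mathbb R^N}\big(\mathbb E|\tilde D-D|^2\big)^{1/2}\asymp(Nm)^{-1/2}+\{m\ln(eN)\}^{-(s+1)/2}+m^{-(s+1)}.$$

*In particular, along any sequence $(N,m)$, this risk is $O((Nm)^{-1/2})$ if and only if $N=O(m^s\{\ln(em)\}^{s+1})$.*

The proof splits $\hat D$ into dyadic resolution levels. The correction inflates the variance only at fine levels, whose contribution is initially of smaller order.

**Remark 3.1.** *The lower bounds use smooth, rapidly decreasing densities with unbounded support. They do not cover the compactly supported classes of* [3], *where the endpoints may help to align the samples. The estimators* (2.4) *use $s$ and $B$, and we make no claim of adaptivity. Numerical constants have not been optimized.*

## 4. Proofs

### 4.1. Auxiliary results

The constants $c,C$ may change between occurrences. They are absolute in the proof of Theorem 3.1 and in the lemmas it uses. We write $\|\cdot\|_p$ for the $\mathbb L_p$ norm of a random variable, $|\mu|$ for the total variation norm of a signed measure, and $\mathrm{TV}$ for the total variation distance between laws.

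By invariance, we take every $\alpha_i$ to be the identity when proving upper bounds. We represent the errors as $Q(U)$ with $U$ uniform and, for the analysis only, extend each block by infinitely many further observations.

The first $M$ uniforms of a block then form a Poisson process of rate $\lambda$ on $(0,1)$. Continue this process on $(0,\infty)$, with points $T_1<T_2<\cdots$ and counting function $\Pi$. Thus $M=\Pi(1)$, $Y_k=Q(T_k)$ and $R(x)=\Pi(F(x))$. Condition (2.1) is assumed in Lemmas 4.1, 4.2 and 4.4.

**Lemma 4.1.** *Let $\kappa$ be any real Schwartz function with spectrum in $[-1,1]$. Then $\mathbb E\,\phi_u(\Pi(y))=\kappa_K(y-u)$ for $y\ge0$, and for all integers $r,k,k_0\ge0$,*

$$|\phi_u(k)|\le C_rKe^{4Lk/\lambda}(1+K|k/\lambda-u|)^{-r},\tag{4.1}$$

$$\frac1\lambda\sum_{k\le k_0}|\phi_u(k)|\le Ce^{4Lk_0/\lambda},\qquad\frac1{\lambda^2}\sum_{k\le k_0}\phi_u(k)^2\le C\frac K\lambda e^{8Lk_0/\lambda}.\tag{4.2}$$

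*Moreover, $W=e^{4LM/\lambda}$ satisfies*

$$\|W\|_4\le e^{8L},\qquad\mathbb E\big(W\mathbf 1_{\{M>n\}}\big)\le e^{8L-\lambda}\le e^{-\lambda/2}.\tag{4.3}$$

For $S\in\mathcal S$, put $S_Q=\{\mathbf x\in(0,1)^3;\ (Q(x_1),Q(x_2),Q(x_3))\in S\}$ and

$$H(\mathbf u,S)=\int_{S_Q}\prod_{\nu=1}^3\kappa_K(x_\nu-u_\nu)\,d\mathbf x.$$

**Lemma 4.2.** *For every $F$ and every set $\mathcal U\subset[0,1]$ of at most $K$ points,*

$$\mathbb E\max_{\mathbf u\in\mathcal U^3}\sup_{S\in\mathcal S}|\hat H(\mathbf u,S)-H(\mathbf u,S)|\le Ce^{25L}\big(N^{-1/144}+e^{-\lambda}\big).$$

**Lemma 4.3.** *If $J\ge10$ and $z,q$ are both compatible, then $d(F_z,F_q)\le8/(J-1)$.*

**Lemma 4.4.** *Suppose that* **(H)** *holds, and let $\sigma=\min(s,1/2)$. Then*

$$|\mathbb E\hat g(u)-g(u)|\le CK^{-s},\qquad|\mathbb E\hat D-D|\le CK^{-s-1},\tag{4.4}$$

$$\operatorname{Var}\hat g(u)\le\frac CNe^{33L}\Big(\frac K\lambda+K^{-2s}\Big),\tag{4.5}$$

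*and, if $L\ge1$,*

$$\operatorname{Var}\hat D\le\frac C{N\lambda}\big(1+e^{33L}\lambda^{-\sigma}\big).\tag{4.6}$$

For the lower bounds, let $\psi$ be a positive Schwartz function with spectrum in $[-1/2,1/2]$ and $\int\psi^2=1$. To obtain one, square a nonzero real Schwartz function with spectrum in $[-1/4,1/4]$, convolve with a normal density and normalize. Any translate of $\psi$ has the same properties.

**Lemma 4.5.** *Let $f_0=\psi^2$, $\omega>1$ and $0<\delta\le1$. The functions*

$$f_\pm(x)=f_0(x)(1\pm\delta\cos\omega x)$$

*are densities. Let $P_\pm$ be the law of a sample of size $m$ from $f_\pm$, shifted by an independent variable with density $f_0$. Then*

$$\mathrm{TV}(P_+,P_-)\le4e^{-\omega^2/(4m)},$$

*and $P_+=P_-$ if $\omega\ge m+1$.*

Next fix a real Schwartz function $h$ with $h(0)=1$, $|h|\le1$ and spectrum in $\{1\le|\xi|\le2\}$. It suffices to take $h^*$ even, nonnegative and suitably normalized. Let $\varphi$ be the standard normal density.

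**Lemma 4.6.** *Let $x_0\in\mathbb R$, $\omega\ge1$, $0<\delta\le1/4$ and $\beta=m\delta^2/\omega\le1$. Set*

$$h_\omega(x)=h(\omega(x-x_0))-\int h(\omega(y-x_0))\varphi(y)\,dy.$$

*Let $P_0$ and $P_1$ be the laws of samples of size $m$ from $\varphi$ and from $\varphi(1+\delta h_\omega)$, each shifted by an independent standard normal variable. Then*

$$\chi^2(P_1,P_0)\le C\big(\beta e^{-\omega^2/(4m)}+\beta^2\big).$$

### 4.2. Proofs of the auxiliary results

**Proof of Lemma 4.1.** The first assertion follows from $\mathbb E(1+\mathrm i\xi/\lambda)^{\Pi(y)}=e^{\mathrm i\xi y}$. Next,

$$\phi_u(k)=\frac K{2\pi}\int\kappa^*(\zeta)\,p(\zeta)\,e^{\mathrm i\zeta K(k/\lambda-u)}d\zeta,\qquad p(\zeta)=e^{k\{\ln(1+z)-z\}},\quad z=\frac{\mathrm iK\zeta}{\lambda}.$$

For complex $|\zeta|\le2$ we have $|z|\le1/2$, so $|\ln(1+z)-z|\le|z|^2\le4L/\lambda$. Cauchy's inequalities give $|p^{(j)}|\le j!\,e^{4Lk/\lambda}$ on $[-1,1]$. Repeated integration by parts proves (4.1). Since $\sum_k(1+K|k/\lambda-u|)^{-2}\le C\lambda/K$, (4.2) follows.

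Finally, $16L\le\lambda$ gives $\mathbb EW^4=\exp\{\lambda(e^{16L/\lambda}-1)\}\le e^{32L}$. Also $\mathbb P(M>4\lambda)\le e^{-4\lambda}\mathbb Ee^M\le e^{-2\lambda}$. The Cauchy–Schwarz inequality yields (4.3). □

**Proof of Lemma 4.2.** For each block, define the signed measures on $(0,1)$

$$\mu_u=\frac1\lambda\sum_{k=1}^M\phi_u(k-1)\delta_{T_k},\qquad\tilde\mu_u(dx)=\phi_u(\Pi(x))\,dx.$$

The process $x\mapsto(\mu_u-\tilde\mu_u)((0,x])$ is the martingale

$$\frac1\lambda\int_0^x\phi_u(\Pi(y-))\,(d\Pi(y)-\lambda\,dy).\tag{4.7}$$

Hence both measures have mean $\kappa_K(x-u)\,dx$. By (4.2), $|\mu_u|\le CW$. Put

$$H^\circ(\mathbf u,S)=\frac1N\sum_i\big(\mu^1_{i,u_1}\otimes\mu^2_{i,u_2}\otimes\mu^3_{i,u_3}\big)(S_Q).$$

The blocks are independent, so $\mathbb EH^\circ=H$. By (4.3), $\mathbb E\sup|\hat H-H^\circ|\le Ce^{24L-\lambda}$. We bound $\Delta^\circ=\max_{\mathbf u}\sup_S|H^\circ-H|$ in two ways.

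*First bound.* Let $G_i$ be *iid* nondecreasing random functions on an interval, with $\mathbb E\sup_tG_i(t)^2\le b^2$. Divide the interval into at most $p+1$ subintervals on which $\mathbb EG_1$ varies by at most $2b/p$. On each of them, bracket $G_i$ between its infimum and its supremum. With $p=\lceil N^{1/3}\rceil$, this gives

$$\mathbb E\sup_t\Big|\frac1N\sum_iG_i(t)-\mathbb EG_1(t)\Big|\le\frac{2b}p+b\sqrt{\frac{2(p+1)}N}\le CbN^{-1/3}.$$

The class $\mathcal S$ consists of at most two families indexed by $t$, and in each family the indicator of a fixed point is monotone in $t$. Every summand of $H^\circ$ is therefore a difference of two nondecreasing functions bounded by $CW^1W^2W^3$. Summing over at most $\lambda^3$ values of $\mathbf u$,

$$\mathbb E\Delta^\circ\le Ce^{24L}\lambda^3N^{-1/3}.\tag{4.8}$$

*Second bound.* Expand the exponential martingale

$$(1+z/\lambda)^{\Pi(x)}e^{-zx}=\sum_{r\ge0}z^rc_r(x).$$

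The product of its values at $z$ and $w$ has mean $e^{zwx/\lambda}$. Thus $c_0=1$ and, for $r\ge1$, $c_r$ is a centered martingale with $\mathbb Ec_r(1)^2=1/(r!\lambda^r)$. Substitution in (2.2) gives

$$\phi_u(\Pi(x))=\sum_{r\ge0}\kappa_K^{(r)}(x-u)\,c_r(x).\tag{4.9}$$

Bernstein's inequality for band-limited functions gives $\int|\kappa_K^{(r)}|\le K^r\int|\kappa|$. By the Cauchy–Schwarz inequality,

$$\sum_rK^r(r!\lambda^r)^{-1/2}=\sum_r(L^r/r!)^{1/2}\le\sqrt2\,e^L.$$

Doob's inequality now yields $\mathbb E\sup_u|\tilde\mu_u|\le Ce^L$. For $(r_1,r_2,r_3)\ne0$, apply Doob's inequality successively in the three coordinates, conditionally on the other blocks. This gives

$$\Big\|\sup_{\mathbf x\in[0,1]^3}\Big|\frac1N\sum_i\prod_\nu c^\nu_{i,r_\nu}(x_\nu)\Big|\Big\|_2\le\frac8{\sqrt N}\prod_\nu(r_\nu!\lambda^{r_\nu})^{-1/2}.$$

Let $\tilde H$ be $H^\circ$ with each $\mu$ replaced by $\tilde\mu$. When $\tilde H$ is expanded by (4.9), the term with $r_1=r_2=r_3=0$ is $H$. Summing the other terms,

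$$\mathbb E\sup_{\mathbf u,S}|\tilde H-H|\le Ce^{3L}N^{-1/2}.$$

It remains to compare $H^\circ$ with $\tilde H$. Let $V$ be the supremum of the modulus of (4.7) over $u\in\mathcal U$ and $x\le1$. The Burkholder–Davis–Gundy inequality and (4.2) give

$$\mathbb EV^4\le CK(K/\lambda)^2\,\mathbb EW^4\le CL^{3/2}e^{32L}\lambda^{-1/2}.$$

Hence $\mathbb EV\le Ce^{9L}\lambda^{-1/8}$. As $Q$ is monotone, each line parallel to an axis meets $S_Q$ in an interval. Replacing one factor $\mu$ by $\tilde\mu$ therefore changes the product measure of $S_Q$ by at most $2V$ times the total variation norms of the other two factors. Using independence, we obtain

$$\mathbb E\Delta^\circ\le Ce^{25L}\big(N^{-1/2}+\lambda^{-1/8}\big).\tag{4.10}$$

Use (4.8) if $N\ge\lambda^{18}$ and (4.10) otherwise. □

**Proof of Lemma 4.3.** Since both vectors are compatible, no $S\in\mathcal S$ contains $B_{\mathbf j}(z)$ and misses $B_{\mathbf j}(q)$. We first find real numbers $a,b$, with $b=1$ in the case of translations, such that

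$$q_{j-2}\le a+bz_j\le q_{j+2},\qquad3\le j\le J-3.\tag{4.11}$$

For translations, failure of (4.11) gives indices with $q_{l-2}-q_{j+2}>z_l-z_j$. Take $\mathbf j=(j+1,l-1,2)$. The set $\{y_2\le y_1+z_l-z_j\}$ contains $B_{\mathbf j}(z)$ and misses $B_{\mathbf j}(q)$, a contradiction.

For affine maps, suppose that (4.11) has no solution in $\mathbb R^2$. By Helly's theorem, some set of at most three of its inequalities is inconsistent. Eliminating $a,b$ by Farkas' lemma gives indices $j,k,l$ and $t\in[0,1]$ such that $z_l=(1-t)z_j+tz_k$ and either

$$q_{l-2}>(1-t)q_{j+2}+tq_{k+2}\qquad\text{or}\qquad q_{l+2}<(1-t)q_{j-2}+tq_{k-2}.$$

In the first case, take $\mathbf j=(j+1,l-1,k+1)$ and $S=\{y_2\le(1-t)y_1+ty_3\}$. In the second, take $\mathbf j=(j-1,l+1,k-1)$ and reverse the inequality defining $S$. Each choice gives the same contradiction.

If $b>0$, (4.11) implies that $\#\{j;\ a+bz_j\le x\}$ and $\#\{j;\ q_j\le x\}$ differ by at most $4$ for every $x$, which proves the lemma.

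If $b\le0$, then $q_{J-5}\le a+bz_{J-3}\le a+bz_3\le q_5$, so all but at most eight coordinates of $q$ coincide. Repeat the argument with $z$ and $q$ exchanged. Either it gives a positive slope, and we conclude as before, or all but at most eight coordinates of $z$ also coincide. In the latter case, the translation matching the two common values gives the bound. □

**Proof of Lemma 4.4.** Let $G(w)$ be one summand of $N\hat g(w)$. Let $\Omega_0$ be the event $\hat a\in Q(I)$. By Hoeffding's inequality, $\mathbb P(\Omega_0^c)\le2e^{-n/8}$. On $\Omega_0$, the interval $[\hat a-B,\hat a+B]$ contains $Q(I)$. Since $K\le\lambda$, terms of order $Ke^{-c\lambda}$ are $O(K^{-s-1})$.

*Bias.* Let $w\in[2\eta,1-2\eta]$. By (4.1) and (4.3), removing the indicator in (2.4) changes $\mathbb EG(w)$ by $O(Ke^{-\lambda/2})$. Without it, the conditional mean given $\hat a$ is

$$\int_{\hat a-B}^{\hat a+B}\kappa_K(F(x)-w)\,dx,$$

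which is always $O(K)$. Outside $Q(I)$ we have $|F(x)-w|\ge\eta$, so the integrand is $O(K^{-s-1})$. Inside $Q(I)$, substitute $x=Q(y)$, noting that $F(Q(y))=y$ at interior points where $g(y)>0$. Uniformly in $w$,

$$\mathbb EG(w)=\int_I\kappa_K(y-w)g(y)\,dy+O(K^{-s-1}).$$

The kernel has integral one, vanishing moments of all positive orders and rapid decay. Taylor's formula therefore gives the first part of (4.4). Integration by parts shows that the last integral equals

$$\frac d{dw}\int_I\kappa_K(y-w)\{Q(y)-Q(1/2)\}\,dy+O(K^{-s-1}).$$

Integrate over $[u,v]$ and apply Taylor's formula to $Q$, which has smoothness $s+1$. This gives the second part.

*Variance of $\hat g$.* This step holds for any kernel allowed in Lemma 4.1 and any $u\in[2\eta,1-2\eta]$. The spacings $\tau_k=T_{k+1}-T_k$ are independent exponential variables of mean $1/\lambda$. Put

$$Z=\sup_{y\le1}|\Pi(y)/\lambda-y|,\qquad\Omega=\Omega_0\cap\{Z\le\eta/4\}.$$

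Doob's inequalities give $\|Z\|_4\le C\lambda^{-1/2}$ and $\mathbb P(\Omega^c)\le Ce^{-c\lambda}$.

Let $\Lambda=\{k;\ |k/\lambda-u|\le\eta/2\}$. On $\Omega$ and for $k\in\Lambda$, we have $k<M\le n$, and $[T_k,T_{k+1}]$ lies in $I$, within distance $Z$ of $k/\lambda$. Also, $R(x)=k$ exactly on $[Q(T_k),Q(T_{k+1}))$. Applying (4.1) to the other values of $k$, we find on $\Omega$

$$\begin{aligned}G(u)&=\sum_{k\in\Lambda}\phi_u(k)\int_{T_k}^{T_{k+1}}g(y)\,dy+O(e^{16L}K^{-s})\\&=G_0+O\Big(Z^{\min(s,1)}\sum_{k\in\Lambda}|\phi_u(k)|\tau_k\Big)+O(e^{16L}K^{-s}),\end{aligned}$$

where $G_0=\sum_\Lambda\phi_u(k)g(k/\lambda)\tau_k$. By (4.2),

$$\operatorname{Var}G_0\le Ce^{32L}K/\lambda,\qquad\Big\|\sum_\Lambda|\phi_u(k)|\tau_k\Big\|_4\le Ce^{16L}.$$

The bound $|G(u)|\le CKe^{16L}$ holds everywhere. Hölder's inequality, on $\Omega$ and on its complement, gives

$$\|G(u)-G_0\|_2^2\le Ce^{32L}\big(\lambda^{-\min(s,1)}+K^{-2s}\big).$$

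Now $\lambda^{-1}\le K/\lambda$, and $\lambda^{-s}=K^{-2s}L^s\le K^{-2s}e^L$ for $s\le1$. This proves (4.5).

*Variance of $\hat D$.* Write $\Sigma_K=\int_u^vG(w)\,dw$. Choose $K_0\in[\sqrt\lambda,2\sqrt\lambda)$ such that $K=2^pK_0$ for an integer $p\ge0$, and set $K_j=2^jK_0$. Define a kernel $\vartheta$, of the type allowed in Lemma 4.1, by

$$\vartheta^*(\xi)=\frac{\kappa^*(\xi)-\kappa^*(2\xi)}{\mathrm i\xi}.$$

Let $G^\vartheta_j$ be the summand built with $\vartheta$ at resolution $K_j$. From (2.2),

$$\Sigma_{K_j}-\Sigma_{K_{j-1}}=K_j^{-1}\{G_j^\vartheta(u)-G_j^\vartheta(v)\}.$$

By the previous step, the standard deviation of $\Sigma_K-\Sigma_{K_0}$ is at most

$$Ce^{33L/2}\sum_{j\ge1}\big\{(K_j\lambda)^{-1/2}+K_j^{-s-1}\big\}\le Ce^{33L/2}\lambda^{-(1+\sigma)/2}.$$

At resolution $K_0$, the exponential factor in (4.1) is bounded for $k\le n$. Since $\int_{\mathbb R}\phi_w(k)\,dw=1$, for these $k$,

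$$\Big|\int_u^v\phi_w(k)\,dw-\mathbf 1_{\{u\le k/\lambda\le v\}}\Big|\le Cb_k,\qquad b_k=\sum_{w\in\{u,v\}}(1+K_0|k/\lambda-w|)^{-2}.$$

Repeat the decomposition on $\Omega$ with $\Lambda=\{k;\ u-\eta/2\le k/\lambda\le v+\eta/2\}$. The indicator contributes a telescoping sum equal to $D+O(Z+1/\lambda)$. Thus, on $\Omega$,

$$|\Sigma_{K_0}-D|\le C\Big(Z+\frac1\lambda+\sum_\Lambda b_k\tau_k\Big).$$

The right side has $\mathbb L_2$ norm $O(\lambda^{-1/2})$. As $|\Sigma_{K_0}|\le C$ everywhere, $\operatorname{Var}\Sigma_{K_0}\le C/\lambda$. This proves (4.6). □

**Proof of Lemma 4.5.** The function $\psi$ extends to an entire function. For real $y$, the function $x\mapsto|f_0(x+\mathrm iy)|=|\psi(x+\mathrm iy)|^2$ has spectrum in $[-1,1]$. Since $\omega>1$ and $|\psi^*|$ is even, Plancherel's formula gives, for every $\theta$,

$$\int|f_0(x+\mathrm iy)|\{1+\delta\cos(\omega x-\theta)\}\,dx=\frac1{2\pi}\int|\psi^*(\xi)|^2\cosh(2\xi y)\,d\xi\le e^{y^2/2}.\tag{4.12}$$

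This also holds with $\delta=0$. Taking $y=0$ shows that $f_\pm$ are densities.

For $\mathbf x\in\mathbb R^m$, write

$$\prod_j\{1+\delta\cos(\omega x_j-\theta)\}=\sum_r\gamma_r(\mathbf x)e^{\mathrm ir\theta},\qquad\Psi_{\mathbf x}(a)=f_0(a)\prod_jf_0(x_j-a).$$

The trigonometric polynomial is nonnegative, so $|\gamma_r|\le\gamma_0$. The densities of $P_\pm$ are

$$p_\pm(\mathbf x)=\sum_r(\pm1)^r\gamma_r(\mathbf x)\int\Psi_{\mathbf x}(a)e^{\mathrm ir\omega a}\,da.$$

The spectrum of $\Psi_{\mathbf x}$ lies in $[-m-1,m+1]$. If $\omega\ge m+1$, only the term $r=0$ remains, and $p_+=p_-$.

In general, move the contour from $a$ to $a+\mathrm iy$. Express $\gamma_0$ as the average of the trigonometric polynomial over $\theta$, and apply (4.12) in each $x_j$ and then in $a$. We get

$$\int\gamma_0(\mathbf x)\Big|\int\Psi_{\mathbf x}(a)e^{\mathrm ir\omega a}\,da\Big|\,d\mathbf x\le e^{-r\omega y+(m+1)y^2/2}.$$

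The choice $y=r\omega/(m+1)$ gives $\mathrm{TV}(P_+,P_-)\le2\sum_{r\ge1}e^{-r^2\omega^2/(4m)}$. This proves the bound when $\omega^2\ge4m$. Otherwise the bound exceeds one. □

**Proof of Lemma 4.6.** Work under $P_0$ and let $X$ be the observed vector. The likelihood ratio is the conditional expectation, given $X$, of

$$\prod_j\{1+\delta h_\omega(\varepsilon_j)\}=1+\delta\sum_jh_\omega(\varepsilon_j)+\mathcal R.$$

Since $\int h_\omega^2\varphi\le C/\omega$, orthogonality gives $\mathbb E\mathcal R^2\le C\beta^2$. It remains to prove

$$\operatorname{Var}\,\mathbb E\Big(\sum_jh(\omega(\varepsilon_j-x_0))\,\Big|\,X\Big)\le C\frac m\omega e^{-\omega^2/(4m)}.\tag{4.13}$$

For $\omega^2<m$, this follows from Jensen's inequality. Suppose that $\omega^2\ge m$, and let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $X$. The conditional variance of the shift is $1/(m+1)$. Hence $(\varepsilon_j,\varepsilon_k')$ is a standard normal pair with correlation $\mathbf 1_{\{j=k\}}-1/(m+1)$.

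For a standard normal pair $(\zeta,\zeta')$ with correlation $r$, Fourier inversion gives

$$\begin{aligned}\big|\mathbb E\,h(\omega(\zeta-x_0))h(\omega(\zeta'-x_0))\big|&\le\frac C{\omega^2}\iint_{[\omega,2\omega]^2}e^{-(\xi-\xi')^2/2-(1-|r|)\xi\xi'}d\xi\,d\xi'\\&\le\frac C\omega e^{-(1-|r|)\omega^2}.\end{aligned}$$

Bounding the variance by the second moment and summing over $j,k$, the left side of (4.13) is at most

$$C\frac m\omega\big(e^{-\omega^2/(m+1)}+me^{-\omega^2/2}\big).$$

As $m\le\omega^2$, this proves (4.13). □

### 4.3. Proofs of the main results

The lower bounds use the two-point method [23, Chapter 2]. Suppose that two values of the target are at distance at least $r$, and that the corresponding laws of the data are within total variation $1/2$. Then any estimator has error at least $r/2$ with probability at least $1/4$ under one of the two laws. We may draw the locations at random, since a supremum over $a$ dominates any average.

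**Proof of Theorem 3.1.** *Upper bound.* By discarding observations, it suffices to treat $N$ samples of equal size $m$. Let $Z_1=d(\hat F_1,F)$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] gives $\mathbb P(Z_1>x)\le2e^{-2mx^2}$, and hence $\mathbb EZ_1^2\le1/m$. If $L<L_0$, then $\min(m,\ln(eN))$ is bounded and this is already the required rate.

Suppose that $L\ge L_0$. For $L_0$ large enough, (2.1) holds, $J\ge10$, and

$$\frac9{J-1}\le\frac C{\sqrt{mL}}\le\frac L{\sqrt m}.$$

Let $\Omega$ be the event that $Z_1\le L/\sqrt m$ and $|\hat H(\mathbf j/J,S)-H(\mathbf j/J,S)|<1/4$ for all $\mathbf j,S$. Lemma 4.2 and (2.3) give $\mathbb P(\Omega^c)\le Ce^{-L}$.

Set $q_j=Q(j/J)$. If $B_{\mathbf j}(q)\subset S$, then $S_Q$ contains the cube with center $\mathbf j/J$ and half-side $1/J\ge b_0/K$. Hence $|H(\mathbf j/J,S)-1|\le1/4$. If $B_{\mathbf j}(q)$ misses $S$, then $S_Q$ misses this cube, and $|H(\mathbf j/J,S)|\le1/4$. So $q$ is compatible on $\Omega$.

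Since $\sup|F_q-F|\le1/(J-1)$, Lemma 4.3 shows that the selected vector satisfies $d(F_z,F)\le9/(J-1)$ on $\Omega$. It follows that $d(F_z,\hat F_1)\le2L/\sqrt m$, and thus $\hat F=F_z$, on this event. In every case, $d(\hat F,F)\le Z_1+2L/\sqrt m$. Therefore

$$\mathbb E\,d(\hat F,F)\le\frac C{\sqrt{mL}}+\frac{C(1+L)e^{-L/2}}{\sqrt m}\le\frac C{\sqrt{mL}},$$

which is the required bound.

*Lower bound.* For the densities of Lemma 4.5, two integrations by parts give, uniformly in $x$,

$$F_\pm(x)=F_0(x)\pm\frac\delta\omega f_0(x)\sin\omega x+O(\delta/\omega^2).\tag{4.14}$$

Take $\delta=1$. We claim that $d(F_+,F_-)\ge f_0(0)/\omega$ for large $\omega$, for either group.

Otherwise there are $t$ and $b>0$ such that $\sup_x|F_+(t+bx)-F_-(x)|\le f_0(0)/\omega$. Then $|F_0(t+bx)-F_0(x)|\le C/\omega$. Taking $x=0$ and $x=1$ gives $|t|+|b-1|\le C/\omega$. Hence, for $|x|\le\pi/\omega$,

$$F_+(t+bx)-F_-(x)=\frac{f_0(0)}\omega\{\omega t+\sin(\omega x+\omega t)+\sin\omega x\}+O(\omega^{-2}).$$

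The maximum modulus of the expression in braces is $|\omega t|+2|\cos(\omega t/2)|\ge2$. This is a contradiction for large $\omega$.

Now choose $\omega=\omega_0/\rho$ with $\omega_0$ a large constant. For each $i$,

$$\omega\ge\frac{\omega_0}2\min\big(m_i,\sqrt{m_i\ln(ei)}\big).$$

Draw the locations independently from $f_0$. By Lemma 4.5, the two laws of sample $i$ are equal or within total variation $4(ei)^{-\omega_0^2/16}$. These bounds sum to at most $1/2$ for large $\omega_0$. The two-point method completes the proof. □

**Proof of Theorem 3.2.** *Upper bound.* If $\lambda<34$, then $m$ is bounded and the estimator $0$ suffices. Otherwise $\lambda\asymp m$, and we use $\hat g(u)$ with Lemma 4.4.

If $N_s<1$, then $s>1/2$ and $(Nm)^{1/(2s+1)}<\sqrt m$. Take $K=\min\{(Nm)^{1/(2s+1)},\sqrt\lambda\}$. Then $L\le1$, and the mean squared error is $O((Nm)^{-2s/(2s+1)})$.

If $N_s\ge1$, take $L=\min\{\lambda,\ln(e+N_s)\}/34$ and $K=\sqrt{\lambda L}$. Since $K/\lambda=K^{-2s}L^{s+1/2}\lambda^{s-1/2}$, (4.5) gives

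$$\operatorname{Var}\hat g(u)\le CK^{-2s}e^{34L}/N_s\le CK^{-2s}.$$

Together with (4.4), this proves the upper bound.

*Lower bound.* Use either pair of densities from Lemmas 4.5 and 4.6, with $\delta=c_0\omega^{-s}$ and a small constant $c_0\le1/4$. Let $f_0$ denote the base density, $\psi^2$ or $\varphi$, and let $x_0=Q_0(u)$ be its quantile of order $u$. In the first case, translate $\psi$ so that $x_0=0$.

Each density has the form $f=f_0(1+\delta w)$, with $|w|\le2$, $|w'|\le C\omega$ and $\sup|F-F_0|\le C\delta/\omega$. As $f_0/2\le f\le2f_0$, the set $Q(I)$ lies in a fixed compact interval. On that interval, $f$ is bounded below and has bounded Hölder norm of order $s$.

We have $g^{(j)}=\Phi_j\circ Q$, where $\Phi_0=1/f$ and $\Phi_{j+1}=\Phi_j'/f$, and $Q$ is Lipschitz on $I$. Thus $F\in\mathcal F(s,B_0)$ for a constant $B_0$ independent of $\omega$. Multiplying all the data by $B/B_0$ places the errors in $\mathcal F(s,B)$ and changes only constants.

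Moreover, $|Q(u)-x_0|\le C\delta/\omega$, so

$$1/g(u)=f(Q(u))=f_0(x_0)\{1+\delta w(x_0)\}+O(\delta/\omega+\delta^2).$$

The values of $w(x_0)$ are $\pm1$ for the first pair, and $0$ and $1+O(1/\omega)$ for the second. For $\omega\ge\omega_0$, with $\omega_0$ large, the two values of $g(u)$ therefore differ by at least $c\delta$. We make three choices of $\omega$.

(i) Take the first pair and $\omega=\omega_0\{m\min(m,\ln(eN))\}^{1/2}$. Lemma 4.5 gives $N\,\mathrm{TV}(P_+,P_-)\le1/2$ for large $\omega_0$. The resulting lower bound is of order $\{m\ln(eN)\}^{-s/2}+m^{-s}$.

(ii) Take the second pair and $\omega=\omega_0(Nm)^{1/(2s+1)}$. Then $\beta\le c_0^2/N$. For small $c_0$, Lemma 4.6 gives $N\chi^2(P_1,P_0)\le\ln2$, so the product laws are within total variation $1/2$. This gives the term $(Nm)^{-s/(2s+1)}$.

(iii) If $N\ge m^{2s-1}$, then $N_s\ge\sqrt N$ and $\ln(eN)\le3\ln(e+N_s)$, so (i) supplies the remaining term. Otherwise $s>1/2$. Take the second pair and $\omega=\omega_0\{m\ln(e+N_s)\}^{1/2}$, with $\omega_0\ge2$. Then $\beta\le c_0^2m^{1/2-s}$ and

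$$N\chi^2(P_1,P_0)\le C\Big(c_0^2\frac{N_s}{e+N_s}+c_0^4Nm^{1-2s}\Big)\le\ln2$$

for small $c_0$. This gives the term $\{m\ln(e+N_s)\}^{-s/2}$. □

**Proof of Theorem 3.3.** *Upper bound.* If $\lambda<16$, use the estimator $0$. Otherwise use $\hat D$ with

$$L=\max\Big\{1,\ \frac{\sigma\min(\lambda,\ln N)}{33(4s+4)}\Big\},\qquad K=\sqrt{\lambda L}.$$

Condition (2.1) holds and $K^2\asymp m\min(m,\ln(eN))$, so the bias in (4.4) has the required order.

Also, $e^{33L}\le CN^{\sigma/(4s+4)}$. If $N\le\lambda^{4s+4}$, (4.6) gives $\operatorname{Var}\hat D\le C/(N\lambda)$. If $N>\lambda^{4s+4}$, it gives $\operatorname{Var}\hat D\le CN^{-1/2}\le C\lambda^{-2s-2}$.

*Lower bound.* First take $a=0$ and two centered normal laws with standard deviations $1$ and $1+c(Nm)^{-1/2}$, rescaled to belong to the class. The Kullback–Leibler divergence between the laws of the data is $O(c^2)$. For small $c$, this gives the term $(Nm)^{-1/2}$.

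Next use the pair in (i) above. Since $Q_0(u)=0<Q_0(v)$, we can increase $\omega$ by at most $2\pi/Q_0(v)$ so that $\sin(\omega Q_0(v))=1$. The total variation bound remains valid. Inverting (4.14) gives, for $y\in\{u,v\}$,

$$Q_\pm(y)=Q_0(y)\mp\frac\delta\omega\sin(\omega Q_0(y))+O\Big(\frac\delta{\omega^2}+\frac{\delta^2}\omega\Big).$$

For large $\omega_0$, the two values of $D$ differ by at least $\delta/\omega=c_0\om^{-s-1}$. This gives the other two terms.

Finally, the second term of the rate is $O((Nm)^{-1/2})$ exactly when $N/\{\ln(eN)\}^{s+1}=O(m^s)$. This is equivalent to $N=O(m^s\{\ln(em)\}^{s+1})$. Under that condition, the third term is also $O((Nm)^{-1/2})$. □

## References

[1] Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects, arXiv:2610.38665.

[2] Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line, *Electronic Journal of Statistics*, **12**, 2253-2289.

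[3] Chesneau, C., Dewan, I. and Doosti, H. (2016). Nonparametric estimation of a quantile density function by wavelet methods, *Computational Statistics and Data Analysis*, **94**, 161-174. Preprint hal-01153638v3.

[4] Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models, *Review of Economic Studies*, **82**, 991-1030.

[5] Falk, M. (1986). On the estimation of the quantile density function, *Statistics and Probability Letters*, **4**, 69-73.

[6] Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models, *Econometrica*, **72**, 1295-1319.

[7] Hall, P. and Yao, Q. (2003). Inference in components of variance models with low replication, *Annals of Statistics*, **31**, 414-441.

[8] Horowitz, J.L. and Markatou, M. (1996). Semiparametric estimation of regression models for panel data, *Review of Economic Studies*, **63**, 145-168.

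[9] Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions, arXiv:2607.16016.

[10] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions, *IEEE Transactions on Information Theory*, **61**, 2835-2885.

[11] Jones, M.C. (1992). Estimating densities, quantiles, quantile densities and density quantiles, *Annals of the Institute of Statistical Mathematics*, **44**, 721-727.

[12] Kato, K., Galvao, A.F. and Montes-Rojas, G.V. (2012). Asymptotics for panel quantile regression models with individual effects, *Journal of Econometrics*, **170**, 76-91.

[13] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution, *Pacific Journal of Mathematics*, **20**, 69-76.

[14] Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, **65**, 139-165.

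[15] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models, *Annals of Statistics*, **24**, 307-335.

[16] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality, *Annals of Probability*, **18**, 1269-1283.

[17] *Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes* (2026). Preprint, arXiv:2612.35086.

[18] Neumann, M.H. (2007). Deconvolution from panel data with unknown error distribution, *Journal of Multivariate Analysis*, **98**, 1955-1968.

[19] Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations, *Econometrica*, **16**, 1-32.

[20] Peng, J., Stijven, F., Wang, L. and Gilbert, P.B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling, arXiv:2606.10096.

[21] Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators, *Statistics*, **21**, 169-184.

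[22] Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters, *Advances in Neural Information Processing Systems*, **30**.

[23] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

[24] Vinayak, R.K., Kong, W., Valiant, G. and Kakade, S.M. (2019). Maximum likelihood estimation for learning populations of parameters, *Proceedings of Machine Learning Research*, **97**. arXiv:1902.04553.

[25] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Transactions on Information Theory*, **62**, 3702-3720.

[26] Yellott, J.I. and Iverson, G.J. (1992). Uniqueness properties of higher-order autocorrelation functions, *Journal of the Optical Society of America A*, **9**, 388-404.
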